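# Maximizing Entropy by Compressed Counting with an Optimal Number of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

*Compressed Counting (CC)* estimates the $\alpha$th frequency moment, or the entropy, of one non-negative data stream from a few maximally-skewed stable random projections. Many tasks instead ask for the best combination of several streams, for example the mixture with the largest entropy.

This paper shows that the same projections solve such problems. Our estimator averages the smaller half of the counters, which makes it concave and piecewise linear in the data. For any fixed $d$-parameter affine family of probability vectors, $O(d/\epsilon^2)$ projections estimate the entropy of **every** member to within $\epsilon$. Only $O(d/\epsilon)$ projections are needed to find a member within $\epsilon$ of the **maximum**, and this is a linear program when the parameters range over a polytope.

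The bounds hold for Shannon entropy and for Rényi entropy of every order $\alpha\in[\alpha_0,2]$, with constants depending only on $\alpha_0>0$. At constant success probability they have no logarithmic factors and do not depend on the length of the vectors. For small $\epsilon$ and sufficiently long vectors, both are optimal up to constants among all data-independent linear projections, with any decoder.

## 1 Introduction

Linear sketches can be added, so the sketches of several streams determine the sketch of every linear combination. For least squares, this observation leads to *sketch-and-solve*: compress the data in one pass, then solve a small convex problem [5, 20]. We develop sketch-and-solve for entropy and for the frequency moments of non-negative data.

### 1.1 Families of Data Streams

Consider streams $A^{(0)},\dots,A^{(d)}\in\mathbb R^D$, each receiving insertions and deletions. At query time we are given a compact convex set $Q\subset\mathbb R^d$, which defines the *$d$-parameter family*

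$$a(w)=A^{(0)}+\sum_{l=1}^d w_lA^{(l)},\qquad w\in Q. \tag{1}$$

We assume that every $a(w)$ is non-negative and non-zero. This extends the *relaxed strict-Turnstile* model of [9, 10] to families. It holds, for example, for mixtures of histograms. The streams and the query must not depend on the random projections.

### 1.2 Moments and Entropies

For $a\ge 0$, write

$$\Delta=1-\alpha,\qquad F(a)=\sum_{i=1}^D a_i^\alpha,\qquad N(a)=F(a)^{1/\alpha}.$$

All orders are handled by one concave, positively homogeneous function:

$$T(a)=\frac{N(a)-\|a\|_1}{\Delta}\quad(\alpha\neq1),\qquad T(a)=\sum_{i=1}^D a_i\log\frac{\|a\|_1}{a_i}\quad(\alpha=1).$$

If $a$ is a probability vector, its Shannon entropy is $H_1(a)=T(a)$ at $\alpha=1$. For $\alpha\ne1$, its Rényi entropy is

$$H_\alpha(a)=\frac{\alpha}{\Delta}\log N(a)=\frac{\alpha}{\Delta}\log\big(1+\Delta T(a)\big). \tag{2}$$

Thus an error of $\epsilon N(a)$ in $T(a)$ is a relative error of only $\epsilon|\Delta|$ in $N(a)$. For $\epsilon\le1/2$ and $\alpha\le 2$, it is an additive error of at most $4\epsilon$ in $H_\alpha(a)$.

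### 1.3 Application: Choosing the Best Combination

Maximizing $H_1(a(w))$ selects the most diverse mixture of several sources. Adding a linear function of $w$ gives the problem of channel capacity. Maximizing $F(a(w))$ for $\alpha<1$ is resource allocation with diminishing returns, and minimizing it for $\alpha>1$ is load balancing. In each case, $D$ may be far too large to store the streams.

### 1.4 Our Contributions

We keep the projections of CC, up to location and scale, and estimate $T$ by the average $\hat T$ of the smallest $k/2$ of the $k$ counters. Fix $\alpha_0\in(0,1]$ and let $\alpha\in[\alpha_0,2]$. For small $\epsilon$ we prove the following, with constants depending only on $\alpha_0$.

- **Estimation (Theorem 1).** With $k=O((d+\log\frac1\delta)/\epsilon^2)$, the bound $|\hat T-T|\le\epsilon N$ holds on the whole family with probability at least $1-\delta$.
- **Optimization (Theorem 2).** With $k=O((d+\log\frac1\delta)/\epsilon)$, maximizing $\hat T$ over a family of probability vectors loses at most $\epsilon$ in $H_\alpha$, with the same probability. A known concave term may be added when $\alpha=1$. For $\alpha\neq1$, the method also optimizes $N$ over any family (1) to relative error $\epsilon|\Delta|$.
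- **Optimality (Theorem 3).** If $D$ is at least a large constant times $d/\epsilon^2$, every data-independent linear sketch needs $\Omega(d/\epsilon^2)$ projections for estimation and $\Omega(d/\epsilon)$ for optimization.

As in [10], the counters are real numbers and the projection entries are independent. We count projections, not bits.

### 1.5 The Significance of the Results

For one vector, the work on CC [9, 10] led to entropy estimates from $O(1/\epsilon^2)$ projections, by Li and Zhang [11] and by Clifford and Cosma [6]. Pettie and Wang [16] place stable sketches in a general theory based on Lévy processes. These guarantees concern one vector at a time.

For subspaces, the benchmark is the Euclidean norm. There, $\Theta(d/\epsilon^2)$ projections preserve all lengths [15], and $O(d/\epsilon)$ solve least squares [5]. Near $\alpha=1$ the known picture for signed vectors is much worse. When $D$ is large, a data-independent embedding of a subspace of $\ell_1$ into $\ell_1$ needs $2^{\Omega(\sqrt d)}$ rows even for constant distortion [21, 13]. Median estimators need few rows [1], but lead to non-convex problems. Embeddings of $\ell_\alpha$ into $\ell_1$ based on stable variables [8] retain convexity, but require $\alpha>1$.

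Our results show that, on non-negative data, entropy has both Euclidean rates together with a convex decoder. The constants stay bounded as $\alpha$ passes through 1.

Section 2 reviews CC. Section 3 presents the estimator and the upper bounds, Section 4 gives the lower bounds, and Section 5 gives applications. The main proofs are in the appendices.

## 2 Review of Compressed Counting

Throughout, $\alpha\in[\alpha_0,2]$, $d\ge1$, $0<\delta<1/2$, and $k$ is even. The letters $c$ and $C$ denote positive constants that depend only on $\alpha_0$ and may change from line to line.

### 2.1 Maximally-Skewed Stable Distributions

Define the concave function

$$\varphi(s)=\frac{s^\alpha-s}{\Delta}\quad(\alpha\ne1),\qquad \varphi(s)=-s\log s\quad(\alpha=1).$$

It satisfies $\varphi(0)=\varphi(1)=0$, $\varphi'(1)=-1$, and $\varphi''(s)=-\alpha s^{\alpha-2}$. By [19, Proposition 1.2.12], there is a maximally-skewed $\alpha$-stable variable $\rho$ with

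$$\mathrm E\,e^{-s\rho}=e^{-\varphi(s)},\qquad s\ge0. \tag{3}$$

In particular, $\Pr(\rho<v)\le e^{v}$. Let

$$m=\operatorname{median}(\rho),\qquad \mu=\mathrm E(\rho\mid\rho\le m),\qquad \kappa=1+\mu\Delta.$$

**Lemma 1** *We have $|m|,|\mu|\le C$ and $c\le\kappa\le C$. The density of $\rho$ is at most $C$ everywhere and at least $c$ on $[m-c,m+c]$.*

**Proof:** See Appendix A. □

### 2.2 Random Projections

Let $\rho_1,\dots,\rho_k\in\mathbb R^D$ have independent entries distributed as $\rho$. The counters of a vector $a$ are

$$x_j(a)=\sum_{i=1}^D r_{ij}a_i,\qquad r_{ij}=\frac{\rho_{j}[i]-\mu}{\kappa}.$$

All streams use the same $r_{ij}$. One extra counter per stream holds its sum.

Put $\Phi(a)=\sum_i\varphi(a_i)$. Direct substitution gives

$$T=\Phi-\varphi(N),\qquad \Phi(sa)=s\Phi(a)+F(a)\varphi(s)=sT(a)+\varphi(sN(a)). \tag{4}$$

For $a\ge0$, (3) gives $\mathrm E\,e^{-\langle\rho_j,a\rangle}=e^{-\Phi(a)}$. Hence, for each non-zero $a\ge0$, the variables

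$$Y_j(a)=\frac{\langle\rho_j,a\rangle-T(a)}{N(a)},\qquad j=1,\dots,k,$$

are independent copies of $\rho$. Since $\|a\|_1=N(a)-\Delta T(a)$,

$$x_j(a)=T(a)+N(a)\,\frac{Y_j(a)-\mu}{\kappa}. \tag{5}$$

### 2.3 Previous Estimators

Our starting point is Lemma 3 of Li [10], which shows that the best exponent in a power estimator is negative when $\alpha<1$. That paper uses the sign to conclude that all moments exist. The sign also means that the estimator is a concave function of the data, governed by the smallest counters. The estimators of [6, 11] share this property.

A sample quantile would achieve the number of projections in Theorem 1, by (5) and uniform convergence for half-spaces. However, it is not concave. To obtain concavity we use the entire lower tail of the counters, which must then be controlled over the whole family.

## 3 The Lower-Half Estimator

For $x\in\mathbb R^k$ with ordered entries $x_{(1)}\le\dots\le x_{(k)}$, let

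$$L(x)=\frac2k\sum_{j=1}^{k/2}x_{(j)}=\max_{\tau\in\mathbb R}\Big\{\tau-\frac2k\sum_{j=1}^k(\tau-x_j)_+\Big\}. \tag{6}$$

The second form is the Rockafellar–Uryasev formula for conditional value-at-risk [18]. Similarly, $\mu=\max_\tau\{\tau-2\mathrm E(\tau-\rho)_+\}$.

The *lower-half* estimator is

$$\hat T(a)=L\big(x_1(a),\dots,x_k(a)\big).$$

It is a minimum of linear functions of $a$, so it is concave. By (5), its error is

$$\xi(a):=\hat T(a)-T(a)=\frac{N(a)}{\kappa}\Big(L\big(Y_1(a),\dots,Y_k(a)\big)-\mu\Big). \tag{7}$$

### 3.1 Estimating a Whole Subspace

Fix a subspace $V\subset\mathbb R^D$ of dimension at most $d$ that contains a non-zero non-negative vector. Let $\mathcal C=V\cap\mathbb R^D_+$. A family (1) lies in such a cone, with $d+1$ in place of $d$.

The next lemma shows that searching the whole cone for small counters costs only an additive $O(d)$.

**Lemma 2** *For every fixed $I\subset\{1,\dots,k\}$ and $u\ge0$,*

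$$\Pr\Big(\sup_{a\in\mathcal C\setminus\{0\}}\ \sum_{j\in I}\big(-Y_j(a)\big)>|I|+Cd+2u\Big)\le e^{-u}.$$

**Proof:** See Appendix B. □

The proof uses non-negativity through Harris's correlation inequality and needs no covering argument.

**Theorem 1** *Let $\alpha\in[\alpha_0,2]$, $0<\epsilon\le c$, and $k\ge C(d+\log\frac1\delta)/\epsilon^2$. With probability at least $1-\delta$,*

$$|\hat T(a)-T(a)|\le\epsilon N(a)\qquad\text{for all }a\in\mathcal C.$$

**Proof:** See Appendix C. □

### 3.2 Optimizing with Fewer Projections

To locate an optimum, we only need accurate differences between nearly optimal vectors. Define the Jensen gap

$$J_\gamma(a,b)=\Phi\big((1-\gamma)a+\gamma b\big)-(1-\gamma)\Phi(a)-\gamma\Phi(b).$$

At $\alpha=1$, $J_{1/2}$ is the Jensen–Shannon divergence. It measures the curvature of the objective, and it also bounds the noise of CC.

**Lemma 3** *Let $0<\epsilon\le c$. Suppose $a,b\ge0$ satisfy $N(a),N(b)\in[1-\epsilon,1+\epsilon]$ and $J_{1/2}(a,b)\le3\epsilon$. Then*

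$$\Pr\big(|\xi(a)-\xi(b)|>\epsilon/10\big)\le Ce^{-ck\epsilon}.$$

**Lemma 4** *For all $a,b\ge0$ and $0<\gamma<1$,*

$$J_\gamma(a,b)\le\frac{32}{\alpha_0}\,\gamma^{\alpha_0/2}\,J_{1/2}(a,b).$$

**Proofs:** See Appendix D. □

For a family (1), consider the true and sketched objectives

$$G(w)=T(a(w))+\psi(w),\qquad \hat G(w)=\hat T(a(w))+\psi(w).$$

**Theorem 2** *Let $\alpha\in[\alpha_0,2]$, and assume one of the following:*

*(i) $\alpha=1$, every $a(w)$ is a probability vector, and $\psi$ is a fixed continuous concave function on $Q$;*

*(ii) $\alpha\ne1$ and $\psi(w)=\|a(w)\|_1/\Delta$, so that $G(w)=N(a(w))/\Delta$.*

*Let $w^\star$ maximize $G$ on $Q$, and put $N^\star=N(a(w^\star))$. Let $0<\epsilon\le c$ and $k\ge C(d+\log\frac1\delta)/\epsilon$. With probability at least $1-\delta$, every $\hat w\in Q$ satisfies*

$$\hat G(\hat w)\ge\max_Q\hat G-\frac{\epsilon N^\star}{2}\quad\Longrightarrow\quad G(\hat w)\ge G(w^\star)-\epsilon N^\star.$$

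**Proof:** See Appendix E. □

In case (i), $N^\star=1$. In case (ii), $N(a(\hat w))$ is within a factor $1\pm\epsilon|\Delta|$ of its maximum if $\alpha<1$, and of its minimum if $\alpha>1$. If the vectors in case (ii) are probability vectors, then $\psi$ is constant, and (2) shows that $H_\alpha(a(\hat w))$ is within $4\epsilon$ of its maximum.

By (6), the sketched problem is

$$\begin{aligned}
\text{maximize}\quad&\tau-\frac2k\sum_{j=1}^k u_j+\psi(w)\\
\text{subject to}\quad&w\in Q,\quad u_j\ge0,\quad u_j\ge\tau-x_j(A^{(0)})-\sum_{l=1}^d w_l\,x_j(A^{(l)}).
\end{aligned}\tag{8}$$

This convex program uses only the stored counters. It is a linear program when $Q$ is a polytope and $\psi$ is affine.

Two ideas in the proof come from learning theory. Bounding variance by excess loss is the usual route to a $1/k$ rate [2]. Shrinking a convex set toward a point and comparing volumes is used by Blum and Kalai [3].

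## 4 Optimality of the Number of Projections

Let $\mathbf R$ be any random real $D\times k$ matrix, independent of the data. A *decoder* is any measurable, possibly randomized, function of $\mathbf R$ and the vectors $\mathbf R^{\mathrm T}A^{(l)}$. Its running time is unrestricted.

**Theorem 3** *Let $\alpha\in[\alpha_0,2]$, $0<\epsilon\le c$, $D\ge Cd/\epsilon^2$, and $Q=[-\frac14,\frac14]^d$. Suppose a decoder succeeds with probability at least $2/3$ on every family (1) of probability vectors.*

*(a) If success means estimating $H_\alpha(a(w))$ to within $\epsilon$ simultaneously for all $w\in Q$, then $k\ge cd/\epsilon^2$.*

*(b) If success means returning $\hat w\in Q$ with $H_\alpha(a(\hat w))\ge\max_{w\in Q}H_\alpha(a(w))-\epsilon$, then $k\ge cd/\epsilon$.*

**Proof:** See Appendix F. □

The proof reduces sketching to a statistical estimation problem, as Pilanci and Wainwright [17] do for least squares. It then applies Assouad's method.

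## 5 Three Applications

**Recovering the maximum-entropy distribution.** In case (i) of Theorem 2, put $\hat a=a(\hat w)$ and $a^\star=a(w^\star)$. The conclusion implies

$$\mathrm{KL}(\hat a\,\|\,a^\star)\le\epsilon.$$

Indeed, let $a_\gamma=(1-\gamma)a^\star+\gamma\hat a$. Optimality of $w^\star$ and concavity of $\psi$ give

$$(1-\gamma)\,\mathrm{KL}(a^\star\|a_\gamma)+\gamma\,\mathrm{KL}(\hat a\|a_\gamma)=J_\gamma(a^\star,\hat a)\le\gamma\epsilon.$$

Drop the first term, divide by $\gamma$, and let $\gamma\to0$.

**Channel capacity.** Let $p_1,\dots,p_d$ be the output distributions of a channel, obtained by normalizing $d$ streams. An input distribution $w$ has mutual information

$$H_1\Big(\sum_l w_lp_l\Big)-\sum_l w_lH_1(p_l).$$

Use one sketch and Theorem 1, in dimension one, to estimate each $H_1(p_l)$ by $\hat h_l$ to within $\epsilon$. Use an independent sketch in (8), with $\psi(w)=-\sum_lw_l\hat h_l$. With probability at least $0.99$, this linear program finds an input distribution within $3\epsilon$ of capacity. It uses

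$$O\big(d/\epsilon+\log(2d)/\epsilon^2\big)$$

projections, for any number of output symbols.

**Monitoring all small groups.** Given $n$ non-negative streams, apply Theorem 1 to the span of every $s$ of them. A union bound shows that $O(s\log(en/s)/\epsilon^2)$ projections estimate, with probability at least $0.99$, the entropy of every mixture of at most $s$ streams to within $\epsilon$.

## 6 Conclusions

Maximally-skewed projections support optimization as well as estimation. For non-negative $d$-parameter families and $\alpha\in[\alpha_0,2]$, averaging the smaller half of the counters estimates all entropies with $O(d/\epsilon^2)$ projections and maximizes entropy with $O(d/\epsilon)$. For small $\epsilon$ and large $D$, neither order can be improved by another data-independent projection matrix or another decoder.

Some questions remain. Our matrix is dense, so an update touches $k$ counters; can a sparse matrix attain the same bounds? We have not optimized the constants or analyzed finite precision. As with CC itself, each order $\alpha$ uses its own projections.

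## A Proof of Lemma 1

The characteristic function of $\rho$ is $t\mapsto\exp(-\varphi(-\sqrt{-1}\,t))$. It is continuous in $\alpha$, including at $\alpha=1$. Its modulus is

$$\exp\Big(-|t|^\alpha\,\frac{\sin(\pi\Delta/2)}{\Delta}\Big)\le e^{-|t|^\alpha},$$

where the ratio equals $\pi/2$ at $\Delta=0$. By Fourier inversion and dominated convergence, the density is bounded and jointly continuous in $\alpha\in[\alpha_0,2]$ and its argument.

A stable density is positive in the interior of its support, which is an interval [22]. Hence $m$ is unique and continuous in $\alpha$. Compactness gives the bound on $m$ and the lower bound on the density near $m$.

Next,

$$\mu=m-2\int_{-\infty}^m\Pr(\rho<v)\,dv$$

is continuous in $\alpha$, because the integrand is at most $e^v$. So $\kappa$ is continuous too, and it suffices to show $\kappa>0$.

If $\alpha<1$, then $\rho+1/\Delta$ is a positive stable variable, so $\mu>-1/\Delta$. If $\alpha>1$, then $\mu<\mathrm E\rho=-1/\Delta$ and $\Delta<0$. Both cases give $\kappa>0$. If $\alpha=1$, then $\kappa=1$. □

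## B Proof of Lemma 2

We use Harris's inequality [7]: if $f,g\ge0$ are functions of independent real variables, both non-increasing in every variable, then $\mathrm Efg\ge\mathrm Ef\,\mathrm Eg$. The unbounded case follows by truncation.

Assume $n=|I|\ge1$. On $\mathcal C$, define the random concave function

$$Z(a)=\frac n2\,\Phi(2a)-\sum_{j\in I}\langle\rho_j,a\rangle,$$

and let $Z^\star=\sup_{\mathcal C}Z$. Put

$$\lambda=-\frac{\varphi(2)}2=\frac{1-2^{-\Delta}}{\Delta}\in\Big[\frac12,1\Big],\qquad \lambda'=\frac\lambda2+\varphi\Big(\frac12\Big)=\frac{1+2^\Delta}{2}\,\lambda\le2\lambda,$$

with $\lambda=\log2$ at $\Delta=0$. By (4), $\Phi(2a)/2=\Phi(a)-\lambda F(a)$ and $\Phi(a/2)=\Phi(a)/2+\varphi(1/2)F(a)$. Therefore

$$\mathrm E\,e^{Z(a)}=e^{-n\lambda F(a)},\qquad \mathrm E\,e^{Z(a)/2}=e^{-n\lambda'F(a)}. \tag{9}$$

Let $d'\le d$ be the dimension of $\mathcal C$, and integrate with respect to Lebesgue measure on its span. For any $a\in\mathcal C$, the map $b\mapsto(a+b)/2$ sends $\mathcal C$ into itself. Concavity gives

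$$\int_{\mathcal C}e^{Z}\ \ge\ 2^{-d'}e^{Z(a)/2}\int_{\mathcal C}e^{Z/2}.$$

The same inequality thus holds with $Z^\star$ in place of $Z(a)$.

All vectors in $\mathcal C$ are non-negative. Hence both $e^{Z^\star/2}$ and $\int_{\mathcal C}e^{Z/2}$ are non-increasing in every entry of every $\rho_j$. Harris's inequality and (9) give

$$\mathrm E\,e^{Z^\star/2}\le2^{d'}\,\frac{\int_{\mathcal C}e^{-n\lambda F}}{\int_{\mathcal C}e^{-n\lambda'F}}=2^{d'}\Big(\frac{\lambda'}{\lambda}\Big)^{d'/\alpha}\le2^{d(1+1/\alpha_0)}.$$

The integrals are finite and positive, and the equality follows by scaling. By Markov's inequality, $\Pr(Z^\star>Cd+2u)\le e^{-u}$.

Finally, $Y_j(a)$ is unchanged when $a$ is rescaled, so we may take $N(a)=1$. Then $F(a)=1$ and $T(a)=\Phi(a)$, so

$$-\sum_{j\in I}Y_j(a)=Z(a)+n\lambda\le Z^\star+n.\qquad\square$$

## C Proof of Theorem 1

We use the relative approximation theorem of Li, Long and Srinivasan [12]. Consider a class of half-spaces of VC dimension at most $d_0$, and let $p,\eta,\delta'\in(0,1/2]$. If

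$$k\ge C\,\frac{d_0\log(1/p)+\log(1/\delta')}{\eta^2p},$$

then, with probability at least $1-\delta'$, the empirical frequency of every set $E$ in the class, among $k$ independent samples, differs from $\Pr(E)$ by at most $\eta\max\{\Pr(E),p\}$.

Put $q=(d+\log\frac1\delta)/k$, which we may assume is small, and $M=\lceil\frac34\log\frac1q\rceil$. For non-zero $a\in\mathcal C$, write

$$P(v)=\Pr(\rho<v),\qquad P_a(v)=\frac1k\,\#\{j:Y_j(a)<v\}.$$

Each event $Y_j(a)<v$ says that $\rho_j$ lies in a half-space with normal in $V$. These half-spaces have VC dimension at most $d+1$.

**The range above $-M$.** For $l=1,\dots,M$, apply the theorem with

$$p=e^{-l},\qquad \delta'=\delta e^{-l}/2,\qquad \eta=\eta_l=C\sqrt{q\,l\,e^l}.$$

For small $q$, all $\eta_l$ are at most $1/2$. Recall that $P(v)\le e^v$. With probability at least $1-\delta/2$, for all $a$ and all $l\le M$,

$$|P_a(v)-P(v)|\le\eta_1\quad(v\in\mathbb R),\qquad |P_a(v)-P(v)|\le\eta_le^{-l}\quad(v\le-l). \tag{10}$$

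Consequently,

$$\int_{-M}^{m+1}|P_a-P|\le(|m|+2)\eta_1+\sum_{l=1}^M\eta_le^{-l}\le C\sqrt q.$$

**The range below $-M$.** First, $\int_{-\infty}^{-M}P\le e^{-M}\le q^{3/4}$. By (10), the set $I_a=\{j:Y_j(a)<-M\}$ has size at most $n=\lceil2kq^{3/4}\rceil$. Since $kq\ge1$ and $q$ is small, $n\le3kq^{3/4}\le k$.

There are at most $(ek/n)^n$ index sets of size at most $n$. Apply Lemma 2 to each, with $u=n\log(ek/n)+\log(2/\delta)$. Outside a further event of probability $\delta/2$, every $a$ satisfies

$$\int_{-\infty}^{-M}P_a\le\frac1k\sum_{j\in I_a}\big(-Y_j(a)\big)\le C\Big(q+q^{3/4}\log\frac1q\Big)\le C\sqrt q.$$

**Conclusion.** By (6),

$$L\big(Y_1(a),\dots,Y_k(a)\big)=\max_\tau\Big\{\tau-2\int_{-\infty}^\tau P_a\Big\},\qquad \mu=\max_\tau\Big\{\tau-2\int_{-\infty}^\tau P\Big\}.$$

Lemma 1 and (10) give $P_a(m+1)>1/2$ for small $q$. Both maxima are therefore attained at some $\tau\le m+1$, and they differ by at most

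$$2\int_{-\infty}^{m+1}|P_a-P|\le C\sqrt q.$$

Equation (7) now gives $|\xi(a)|\le C\sqrt q\,N(a)\le\epsilon N(a)$. □

## D Proofs of Lemmas 3 and 4

### Proof of Lemma 3

Let

$$U_j(a)=\langle\rho_j,a\rangle-\Phi(a)=N(a)Y_j(a)-\varphi(N(a)).$$

Define the concave functions

$$\hat\Gamma_a(\tau)=\tau-\frac2k\sum_j(\tau-U_j(a))_+,\qquad \Gamma_a(\tau)=\mathrm E\,\hat\Gamma_a(\tau).$$

By (7), $\kappa\,\xi(a)=\max\hat\Gamma_a-\max\Gamma_a$.

**Replacing the maxima by the values at $m$.** We have $|N(a)-1|\le\epsilon$ and $|\varphi(N(a))|\le C\epsilon$. By Lemma 1, the distribution functions of $U_j(a)$ and $\rho$ differ by at most $C\epsilon$ on $[m-1,m+1]$.

Fix a small constant $\eta>0$. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], the empirical distribution function of the $U_j(a)$ is uniformly within $\eta\sqrt\epsilon$ of the true one, except with probability $2e^{-2k\eta^2\epsilon}$. For small $\epsilon$, both are then within $2\eta\sqrt\epsilon$ of the distribution function of $\rho$ on $[m-1,m+1]$.

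The slope of $\hat\Gamma_a$ or $\Gamma_a$ is one minus twice the corresponding distribution function. Its absolute value at $m$ is thus at most $4\eta\sqrt\epsilon$. By the density lower bound in Lemma 1, it changes sign within distance $C\eta\sqrt\epsilon$ of $m$. Hence each maximum exceeds the value at $m$ by at most $C\eta^2\epsilon$. Choose $\eta$ so that this is at most $\kappa\epsilon/100$.

Apply the same argument to $b$, and put

$$X_j=(m-U_j(a))_+-(m-U_j(b))_+.$$

Except with probability $4e^{-ck\epsilon}$,

$$|\xi(a)-\xi(b)|\le\frac2\kappa\,\Big|\frac1k\sum_j(X_j-\mathrm EX_j)\Big|+\frac{\epsilon}{25}. \tag{11}$$

**Bounding the differences.** By (3),

$$\mathrm E\big(e^{-U_j(a)/2}-e^{-U_j(b)/2}\big)^2=2-2e^{-J_{1/2}(a,b)}\le6\epsilon.$$

For $s,t\ge0$ we have $e^{|s-t|/2}-1\le|e^{s/2}-e^{t/2}|$. Also, $e^{(m-U)_+/2}=\max\{1,e^{(m-U)/2}\}$. These two facts give

$$\mathrm E\big(e^{|X_j|/2}-1\big)^2\le6e^m\epsilon.$$

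Since $(e^{v/2}-1)^2=\sum_{p\ge2}(1-2^{1-p})v^p/p!$, it follows that

$$\mathrm E|X_j|^p\le12e^m\epsilon\,p!\qquad\text{for all integers }p\ge2.$$

Bernstein's inequality [4, Theorem 2.10] therefore yields

$$\Pr\Big(\Big|\frac1k\sum_j(X_j-\mathrm EX_j)\Big|>t\Big)\le2\exp\Big(-\frac{kt^2}{2(24e^m\epsilon+t)}\Big).$$

Take $t=\kappa\epsilon/50$ and use (11). □

### Proof of Lemma 4

It suffices to treat one coordinate, with values $s_0,s_1\ge0$ not both zero. Put $s_t=(1-t)s_0+ts_1$. The Jensen gap of $\varphi$ is

$$\alpha(s_1-s_0)^2\int_0^1 g_\gamma(t)\,s_t^{\alpha-2}\,dt,\qquad g_\gamma(t)=\min\{\gamma,t\}-\gamma t.$$

Let $\bar t=\min\{t,1-t\}$ and $K=\alpha(s_1-s_0)^2(s_0+s_1)^{\alpha-2}$. Then

$$\bar t\,(s_0+s_1)\le s_t\le s_0+s_1,\qquad g_\gamma(t)\le\min\{\gamma,\bar t\}\le\gamma^{\alpha_0/2}\,\bar t^{\,1-\alpha_0/2}.$$

The gap at $\gamma$ is therefore at most

$$K\gamma^{\alpha_0/2}\int_0^1\bar t^{\,\alpha_0/2-1}\,dt\le\frac{4K}{\alpha_0}\,\gamma^{\alpha_0/2}.$$

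The gap at $1/2$ is at least $K\int_0^1g_{1/2}=K/8$. □

## E Proof of Theorem 2

In case (ii), rescale the streams so that $N^\star=1$. In both cases $G$ is continuous and concave. The set

$$Q_\epsilon=\{w\in Q:G(w)\ge G(w^\star)-\epsilon\}$$

is compact and convex. If it is a single point, then so is $Q$, and there is nothing to prove.

**Geometry of the nearly optimal set.** On $Q_\epsilon$ we have $|N(a(w))-1|\le|\Delta|\epsilon\le\epsilon$. Use $T=\Phi-\varphi(N)$, expand $\varphi$ at 1, and substitute $N=\|a\|_1+\Delta T$. This gives

$$\alpha T(a)=\Phi(a)+\|a\|_1-1+O(\epsilon^2)\qquad\text{for }a\in a(Q_\epsilon).$$

Let $J^T_\gamma$ denote the Jensen gap with $T$ in place of $\Phi$. Since $\|a\|_1$ is linear on non-negative vectors, $|\alpha J^T_\gamma-J_\gamma|\le C\epsilon^2$ for all pairs in $a(Q_\epsilon)$.

The function $G$ varies by at most $\epsilon$ on $Q_\epsilon$, and $\psi$ is concave. Hence $J^T_{1/2}\le\epsilon$ for these pairs. For small $\epsilon$, this and Lemma 4 give

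$$J_{1/2}\le3\epsilon,\qquad J^T_\gamma\le C(\gamma^{\alpha_0/2}+\epsilon)\,\epsilon.$$

Fix a constant $\gamma\le1/4$, and take $\epsilon$ small enough, so that $J^T_\gamma\le\epsilon/10$.

**Almost every point has small error.** Put $\zeta(w)=\xi(a(w))-\xi(a(w^\star))$. Call $w\in Q_\epsilon$ *bad* if $|\zeta(w)|>\epsilon/10$. Let $\nu$ be the uniform probability measure on $Q_\epsilon$, within its affine hull.

By Lemma 3, the expected $\nu$-measure of the bad set is at most $Ce^{-ck\epsilon}$. By Markov's inequality, this measure is less than $\gamma^d/2$, except with probability

$$2C\gamma^{-d}e^{-ck\epsilon}\le\delta.$$

Assume from now on that it is less than $\gamma^d/2$.

**No point is greatly overestimated.** Fix any $w\in Q_\epsilon$. Draw $w'$ from $\nu$ and put $w''=(1-\gamma)w+\gamma w'$. The law of $w''$ has density at most $\gamma^{-d}$ with respect to $\nu$. Each of $w'$ and $w''$ is thus bad with probability less than $1/2$, so for some choice neither is bad.

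Concavity of $\hat T$ gives

$$\zeta(w'')\ge(1-\gamma)\zeta(w)+\gamma\zeta(w')-J^T_\gamma\big(a(w),a(w')\big).$$

Therefore

$$\zeta(w)\le\frac43\Big(\frac\epsilon{10}+\frac\epsilon{40}+\frac\epsilon{10}\Big)=\frac{3\epsilon}{10}\qquad\text{for all }w\in Q_\epsilon.$$

**Conclusion.** Suppose $\hat w\notin Q_\epsilon$. The segment from $w^\star$ to $\hat w$ contains a point $w$ with $G(w)=G(w^\star)-\epsilon$. At that point,

$$\hat G(w)-\hat G(w^\star)=-\epsilon+\zeta(w)\le-\frac{7\epsilon}{10}.$$

Since $\hat G$ is concave, also $\hat G(\hat w)\le\hat G(w^\star)-7\epsilon/10$. So $\hat w$ is not within $\epsilon/2$ of the sketched maximum. □

## F Proof of Theorem 3

**A random family.** Let $n=\lfloor D/2\rfloor$, and let $\beta\in(0,1/4]$ be chosen below. Independently draw:

- $\theta$ uniformly from $\{-\beta,\beta\}^d$;
- uniform labels $h_i\in\{1,\dots,d\}$ and signs $\sigma_i\in\{-1,1\}$, for $i\le n$;
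- variables $z_i$ with density $f(z)=4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$, for $i\le n$.

Define $g_l\in\mathbb R^n$ by $g_l[i]=\sigma_i1\{h_i=l\}$, and put

$$v(w)=z+\sum_{l=1}^d(w_l-\theta_l)g_l\in\Big[-\frac34,\frac34\Big]^n.$$

Let $a(w)$ have the $2n$ coordinates $(1\pm v_i(w))/(2n)$, with one extra zero if $D$ is odd. This is an affine family of probability vectors.

**The sketch reveals little about $\theta$.** Give the decoder all the $g_l$. Its remaining information is $S(z-\sum_l\theta_lg_l)$, where $S$ is a $k\times n$ matrix determined by $\mathbf R$. Let $\Pi$ be the orthogonal projection onto the row space of $S$. Since $Sg_l=S\Pi g_l$, flipping $\theta_l$ has the same effect on the observation as translating $z$ by $\pm2\beta\Pi g_l$.

Let $f_n$ be the density of $z$. The function $\sqrt f$, extended by zero, is Lipschitz, with $\|(\sqrt f)'\|_2=2\pi$ and $\int\sqrt f(\sqrt f)'=0$. Thus the derivative of $\sqrt{f_n}$ along a vector $b$ has $L_2$ norm $2\pi\|b\|_2$. It follows that

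$$d_{\mathrm{TV}}(z,z+b)\le\big\|\sqrt{f_n}-\sqrt{f_n(\cdot-b)}\big\|_2\le2\pi\|b\|_2.$$

Condition on $\mathbf R$, the vectors $g_1,\dots,g_d$, and the coordinates of $\theta$ other than $\theta_l$. Any estimate of $\theta_l$ is then wrong with probability at least $\frac12-2\pi\beta\|\Pi g_l\|_2$. Also, $\mathrm E\|\Pi g_l\|_2^2=\mathrm E\operatorname{tr}(\Pi)/d\le k/d$. Hence the fraction $\mathcal E$ of wrong coordinates in any estimate $\hat\theta$ satisfies

$$\mathrm E\,\mathcal E\ge\frac12-2\pi\beta\sqrt{k/d}. \tag{12}$$

**The entropy of the family.** Let $\omega(v)=-\frac12(\varphi(1+v)+\varphi(1-v))$. On $[-\frac34,\frac34]$, this function is even, $|\omega|$ and $|\omega'|$ are at most $C$, and $\omega''\ge\alpha$. Direct substitution gives

$$H_\alpha(a(w))=\log(2n)-\Lambda\Big(\frac1n\sum_i\omega(v_i(w))\Big),\qquad \Lambda(u)=-\frac{\log(1-\Delta u)}{\Delta},$$

with $\Lambda(u)=u$ at $\alpha=1$. Since

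$$1-\Delta\omega(v)=\frac{(1+v)^\alpha+(1-v)^\alpha}{2}\in\Big[\frac12,2\Big],$$

we have $\frac12\le\Lambda'\le2$ on the range of $\omega$.

For $|s|\le\frac12$, put $\bar\omega(s)=\mathrm E\,\omega(z_1+s)$. It is even, with $\bar\omega''\ge\alpha$. Define

$$\Omega_\theta(w)=\frac1d\sum_{l=1}^d\bar\omega(w_l-\theta_l),\qquad B_l(s)=\frac1n\sum_i1\{h_i=l\}\,\omega(z_i+\sigma_is)-\frac{\bar\omega(s)}d.$$

Both $B_l(s)$ and $B_l'(s)$ have mean zero and variance at most $C/(nd)$. Using $\sup|B_l|\le|B_l(0)|+\int|B_l'|$, we obtain

$$\mathrm E\sum_l\sup_s|B_l(s)|\le C\sqrt{d/n}.$$

Since $D\ge Cd/\epsilon^2$, with probability at least $0.99$,

$$\Big|\frac1n\sum_i\omega(v_i(w))-\Omega_\theta(w)\Big|\le\epsilon\qquad\text{for all }w\in Q. \tag{13}$$

Suppose that (13) holds and that the decoder succeeds. In each part we construct an estimate $\hat\theta$ with $\mathcal E\le1/20$. Both choices of $\beta$ below are at most $1/4$ for small $\epsilon$.

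**Part (a).** Take $\beta=480\epsilon/\alpha_0$. Choose any $\hat\theta\in\{-\beta,\beta\}^d$ for which $\log(2n)-\Lambda(\Omega_{\hat\theta})$ is within $3\epsilon$ of the decoder's estimates at all vertices of $Q$. The true $\theta$ has this property, so $|\Omega_{\hat\theta}-\Omega_\theta|\le12\epsilon$ at those vertices. At the vertex $w=\theta/(4\beta)$,

$$\Omega_{\hat\theta}(w)-\Omega_\theta(w)=\mathcal E\Big(\bar\omega\big(\tfrac14+\beta\big)-\bar\omega\big(\tfrac14-\beta\big)\Big)\ge\frac{\alpha\beta}{2}\,\mathcal E.$$

Hence $\mathcal E\le24\epsilon/(\alpha\beta)\le1/20$.

**Part (b).** Take $\beta^2=160\epsilon/\alpha_0$, and let $\hat\theta_l=\beta\operatorname{sign}(\hat w_l)$, breaking ties arbitrarily. Since $\theta\in Q$, success and (13) give $\Omega_\theta(\hat w)-\Omega_\theta(\theta)\le4\epsilon$. Every coordinate contributes a non-negative amount to this difference. Each wrong coordinate has $|\hat w_l-\theta_l|\ge\beta$ and contributes at least $\alpha\beta^2/(2d)$. Hence $\mathcal E\le8\epsilon/(\alpha\beta^2)\le1/20$.

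**Conclusion.** In both parts, with $\hat\theta$ arbitrary whenever it is otherwise undefined,

$$\mathrm E\,\mathcal E\le\frac1{20}+\frac13+\frac1{100}<\frac25.$$

By (12), $k\ge d/(400\pi^2\beta^2)$. Substituting the two values of $\beta$ proves the theorem. □
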